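# A TEAM OF BINARY LEARNING AUTOMATA: DISPROOF AND CORRECTION OF A CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Najim, Poznyak and Ikonen (2002) state that a team of $N$ binary Bush–Mosteller automata, fed with one normalized response, converges to the global minimum with loss $o(n^{-(1/2-N\gamma-\varepsilon)})$. This theorem is false, so it has no proof at full strength. We work in its setting: a unique minimizer, centered noise of bounded variance, positive initial probabilities, and gain $\gamma/(n+a)$ with $0<\gamma<1/N$. For $N\ge3$ the loss almost surely stays away from zero, for every objective function. For $N=2$ it has order $1/\log n$, and for $N=1$ it decays as an explicit power of $n$. These results determine exactly when the stated conclusion holds. With individual inputs of pursuit type, a short argument restores it for every $N$, provided $\gamma\ge1/(2N+2)$. For smaller $\gamma$, no inputs in $[0,1]$ can restore it.

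**Keywords:** learning automata; reinforcement schemes; stochastic approximation; convergence rate; counterexample

## 1. INTRODUCTION

A function that is known only through noisy samples has to be minimized by trial and error. A learning automaton organizes such a search by drawing its actions from a probability distribution, which it revises after each observation. When the argument is coded in binary, one automaton can be assigned to each bit.

Building on Howell (2000), Najim, Poznyak and Ikonen (2002), abbreviated NPI below, studied such a team under the Bush–Mosteller scheme. Their main theorem asserts convergence to the optimal string, together with a rate. They outline a proof based on a Lyapunov function and the Robbins–Siegmund theorem, and refer to a separate manuscript for the details. We have not had access to that manuscript or to the later article (Najim *et al.*, 2004), and our statements concern the 2002 paper only. We know of no other proof and of no earlier correction.

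Related schemes are well understood. For a single reward–inaction automaton, Lamberton *et al.* (2004) studied when the better action is selected, and Lamberton and Pagès (2008) obtained exact rates. Our result for $N=1$ is an analogue of theirs. Hopkins and Posch (2005) proved non-convergence to unstable boundary points for Erev–Roth learning, and explained why the usual theorems of stochastic approximation do not apply there. The pursuit algorithm is due to Thathachar and Sastry (1986), who also studied teams with a common payoff (Thathachar and Sastry, 1987). Martin and Tilak (2012) analyzed pursuit with a vanishing gain.

This work began as an attempt to simplify the proof of the NPI theorem. **That aim cannot be met, because the theorem is false.** The obstruction is the shared input. Near the optimum, a typical mistake involves one bit, but the penalty goes to all $N$ automata. It moves one of them in the right direction and $N-1$ in the wrong direction. We turn this count into an inequality (Lemma 3). We then prove the stated conclusion in all cases where it is true and refute it in all others. No lemma of NPI is assumed.

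Section 2 describes the automata, and Section 3 gives the algorithm and three lemmas. The theorems are proved in Section 4. Section 5 contains an example that can be checked by hand, and Section 6 concludes.

## 2. STOCHASTIC LEARNING AUTOMATA

Let $\mathcal F_n$ be the history up to the end of step $n$. Given $\mathcal F_{n-1}$, the automata independently draw bits $u_n^1,\dots,u_n^N$, with $u_n^k=1$ having probability $p_n^k$. The bits form a string $u_n\in\{0,1\}^N$, and we put

$$\pi_n(v):=P\{u_n=v\mid\mathcal F_{n-1}\}.$$

Automaton $k$ then receives an $\mathcal F_n$-measurable input $\xi_n^k\in[0,1]$ and applies the Bush–Mosteller scheme

$$p_{n+1}^k=p_n^k+\gamma_n\left[u_n^k-p_n^k+\xi_n^k(1-2u_n^k)\right].\tag{1}$$

This is scheme (20), or equivalently (23), of NPI. We call the input *common* if it does not depend on $k$.

Three textbook facts will be used (Williams, 1991, Chapter 12). Here $\chi$ is an indicator, and $\sim$ means that the ratio tends to one.

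- **(M)** If $d_n$ are square-integrable martingale differences and $\sum\mathbf E\{d_n^2\mid\mathcal F_{n-1}\}<\infty$ a.s., then $\sum d_n$ converges a.s.
- **(L)** (Lévy) If $A_n\in\mathcal F_n$ and $\sum P\{A_n\mid\mathcal F_{n-1}\}=\infty$ a.s., then $\sum_{t\le n}\chi(A_t)\sim\sum_{t\le n}P\{A_t\mid\mathcal F_{t-1}\}$ a.s.
- **(K)** (Kronecker) If $0<c_n\uparrow\infty$ and $\sum d_n/c_n$ converges, then $\sum_{t\le n}d_t=o(c_n)$.

Asymptotic statements below hold almost surely. Implied constants and the meaning of "large $n$" may depend on the trajectory. The symbol $r_n$ denotes the general term of an a.s. convergent series, and may change from one formula to the next.

## 3. OPTIMIZATION ALGORITHM

Each string $v$ codes a grid point $x(v)$, and we abbreviate $f(x(v))$ to $f(v)$. At step $n$ the team observes $y_n=f(u_n)+w_n$. It stores the counts and sample means

$$T_n(v):=\sum_{t\le n}\chi(u_t=v),\qquad s_n(v):=\frac1{T_n(v)}\sum_{t\le n}y_t\,\chi(u_t=v).$$

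Before the first visit to $v$ we set $s_n(v)=0$; this choice plays no role. The normalized response and the loss are

$$\hat\xi_n:=\frac{[s_n(u_n)-\min_{v'}s_{n-1}(v')]_+}{1+\max_v[s_n(v)-\min_{v'}s_{n-1}(v')]_+}\in[0,1),\qquad\Phi_n:=\frac1n\sum_{t\le n}\hat\xi_t.\tag{2}$$

The *NPI algorithm* is (1) with the common input $\xi_n^k=\hat\xi_n$. The following assumptions are in force throughout.

- **(H1)** $\mathbf E\{w_n\mid\mathcal F_{n-1},u_n\}=0$.
- **(H2)** $\mathbf E\{w_n^2\mid\mathcal F_{n-1},u_n\}\le\sigma^2<\infty$.
- **(H3)** $\gamma_n=\gamma/(n+a)$, where $0<\gamma<1/N$ and $a>N\gamma$.
- **(H4)** The initial values $p_1^k$ are fixed numbers in $(0,1)$.
- **(H5)** $f$ has a unique minimizing string $\alpha$.

**Remark.** These are the assumptions of NPI, with (H5) being their condition (24). We have made two points explicit. The maximum in (2) runs over all strings, in agreement with their formula (13). Also, the noise is centered given the current action as well as the past, since otherwise the sample means could be biased. NPI display only the past in the conditioning. Zero noise satisfies both versions, so the disproof does not depend on this reading.

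Define

$$\Delta(v):=\frac{f(v)-f(\alpha)}{1+\max_{v'}[f(v')-f(\alpha)]},\qquad\Delta^*:=\min_{v\ne\alpha}\Delta(v)\in(0,1).$$

We shall follow the wrong bits and their probabilities:

$$z_n^k:=\chi(u_n^k\ne\alpha^k),\quad q_n^k:=\mathbf E\{z_n^k\mid\mathcal F_{n-1}\},\quad D_n:=\sum_kz_n^k,\quad S_n:=\sum_kq_n^k.$$

Scheme (1) is symmetric in the two actions, so

$$q_{n+1}^k=(1-\gamma_n)q_n^k+\gamma_n\left[z_n^k+\xi_n^k(1-2z_n^k)\right].\tag{3}$$

With $\ell_n:=\sum_v\Delta(v)\pi_n(v)$, we have

$$S_n/N\le1-\pi_n(\alpha)\le S_n,\qquad\Delta^*(1-\pi_n(\alpha))\le\ell_n\le1-\pi_n(\alpha).\tag{4}$$

The first lemma is a standard exploration estimate. It takes the place of Lemmas 1 and 2 of NPI.

**Lemma 1.** *For arbitrary inputs, there is a deterministic $c>0$ such that*

$$\min(q_n^k,1-q_n^k)\ge cn^{-\gamma}\quad\text{for all }n,k.\tag{5}$$

*Moreover, for every $v$ and with $\rho:=(1-N\gamma)/4$,*

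$$T_n(v)\sim\sum_{t\le n}\pi_t(v)\to\infty,\qquad s_n(v)-f(v)=O(n^{-\rho}),\qquad e_n:=\hat\xi_n-\Delta(u_n)=O(n^{-\rho}).$$

*Proof.* The bracket in (3) lies in $[0,1]$. Hence both $q_n^k$ and $1-q_n^k$ are at least their initial values times $\prod_{t<n}(1-\gamma_t)$. This product is asymptotic to a positive multiple of $n^{-\gamma}$, which proves (5). It follows that $\sum_{t\le n}\pi_t(v)\ge c^Nn^{1-N\gamma}$, and (L) gives the assertion on $T_n(v)$.

Let $d_t=w_tT_t(v)^{-3/4}$ if $u_t=v$, and $d_t=0$ otherwise. These are martingale differences with $\mathbf E\sum d_t^2\le\sigma^2\sum_jj^{-3/2}$. By (M) and (K),

$$s_n(v)-f(v)=o(T_n(v)^{-1/4})=o(n^{-\rho}).$$

For each value of $u_n$, the response (2) is a locally Lipschitz function of $(s_n,s_{n-1})$ that equals $\Delta(u_n)$ at $(f,f)$. This bounds $e_n$. ∎

**Lemma 2.** *Put $b_n:=\hat\xi_n\chi(u_n=\alpha)$. For arbitrary inputs,*

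$$\sum_nn^{\gamma-1}b_n<\infty\qquad\text{and}\qquad\Phi_n\sim\frac1n\sum_{t\le n}\ell_t.$$

*Proof.* For large $n$, the minimum of $s_{n-1}$ is attained at $\alpha$. If also $u_n=\alpha$, then

$$b_n\le|s_n(\alpha)-s_{n-1}(\alpha)|=\frac{|y_n-s_{n-1}(\alpha)|}{T_n(\alpha)}\le\frac{1+|w_n|}{T_n(\alpha)}.$$

Since $T_n(\alpha)\le n$, the first assertion follows from

$$\mathbf E\sum_{n:\,u_n=\alpha}(1+|w_n|)\,T_n(\alpha)^{\gamma-2}\le(1+\sigma)\sum_jj^{\gamma-2}<\infty.$$

By (K), the visits to $\alpha$ contribute $o(n^{1-\gamma})$ to $n\Phi_n$. By Lemma 1, the contribution of the other strings is asymptotic to $\sum_{v\ne\alpha}\Delta(v)T_n(v)\sim\sum_{t\le n}\ell_t$. By (4) and (5), this last sum is at least a positive multiple of $n^{1-\gamma}$. ∎

The next lemma measures the effect of sharing the input.

**Lemma 3.** *Let $N\ge2$, and let the automata have a common input $\xi_n$. Suppose either that $\delta=0$, or that $\xi_n=\hat\xi_n$ and $0<\delta<(N-2)\Delta^*$. Then, for large $n$,*

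$$\log S_{n+1}\ge\log S_n+\gamma_n[\delta-(1+\delta)S_n]+r_n.\tag{6}$$

*In particular, $1/S_n=O(\log n)$ for every common input.*

*Proof.* Summing (3) over $k$ gives

$$S_{n+1}=S_n+\gamma_n[D_n-S_n+\xi_n(N-2D_n)].$$

For large $n$,

$$\xi_n(N-2D_n)\ge\delta D_n-(1+\delta)D_n(D_n-1).\tag{7}$$

There are three cases to check.

- If $D_n=0$, (7) says $N\xi_n\ge0$.
- If $D_n=1$, it says $(N-2)\xi_n\ge\delta$. This is trivial for $\delta=0$ and otherwise follows from Lemma 1.
- If $D_n\ge2$, the left side is at least $-D_n$, because $N\ge D_n$. The right side is at most $-D_n$.

For every $n$, let $G_n$ be $D_n-S_n$ plus the right side of (7). The variables $G_n$ are uniformly bounded. Independence of the bits gives

$$\mathbf E\{D_n(D_n-1)\mid\mathcal F_{n-1}\}=\sum_{j\ne k}q_n^jq_n^k\le S_n^2,$$

and so $\bar G_n:=\mathbf E\{G_n\mid\mathcal F_{n-1}\}\ge\delta S_n-(1+\delta)S_n^2$.

By (5), $\gamma_n/S_n=O(n^{\gamma-1})$, which is square summable because $\gamma<1/2$. For large $n$ we have $S_{n+1}/S_n\ge1+\gamma_nG_n/S_n$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ now yields (6), with

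$$r_n=\frac{\gamma_n}{S_n}(G_n-\bar G_n)-\Big(\frac{\gamma_nG_n}{S_n}\Big)^2.$$

The series $\sum r_n$ converges by (M).

Finally, take $\delta=0$. Put $R_n:=\sum_{t<n}r_t$ and $V_n:=e^{R_n}/S_n$. Since $\gamma_nS_n\le1$, (6) gives, for large $n$,

$$V_{n+1}\le V_ne^{\gamma_nS_n}\le V_n(1+2\gamma_nS_n)=V_n+2\gamma_ne^{R_n}.$$

As $R_n$ is bounded, both $V_n$ and $1/S_n$ are $O(\log n)$. ∎

## 4. ASYMPTOTIC PROPERTIES

The theorem of NPI asserts that their algorithm satisfies, with probability one,

$$\pi_n(\alpha)\to1,\qquad\Phi_n\to0,\qquad\Phi_n=o\big(n^{-(1/2-N\gamma-\varepsilon)}\big)\ \text{ for every }\varepsilon>0.\tag{C}$$

Its actual behavior is as follows.

**Theorem 1.** *Under (H1)–(H5), the NPI algorithm has the following properties with probability one.*

*(a) If $N\ge3$, then*

$$\limsup_n\pi_n(\alpha)\le e^{-\kappa}<1,\qquad\liminf_n\Phi_n\ge\Delta^*(1-e^{-\kappa})>0,\qquad\text{where }\kappa:=\frac{(N-2)\Delta^*}{1+(N-2)\Delta^*}.$$

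*(b) If $N=2$, then $\pi_n(\alpha)\to1$ and*

$$\Phi_n\sim\frac{\Delta_1+\Delta_2}{\gamma\,\Delta_{12}\log n}.$$

*Here $\Delta_1$, $\Delta_2$ and $\Delta_{12}$ are the values of $\Delta$ when only the first bit, only the second bit, and both bits are wrong.*

*(c) If $N=1$, then $\pi_n(\alpha)\to1$, and $n^{\gamma\Delta^*}\Phi_n$ has a finite positive limit.*

The proof uses a deterministic last-exit argument familiar from stochastic approximation.

**Lemma 4.** *Suppose that $X_{n+1}\ge X_n+\gamma_ng_n+r_n$ for large $n$, where $g_n$ is bounded and $\sum r_n$ converges. Suppose also that, for some $\beta\in\mathbb R$ and $\eta>0$, we have $g_n\ge\eta$ whenever $n$ is large and $X_n<\beta$. Then $\liminf X_n\ge\beta$.*

*Proof.* We have $X_n\ge\beta$ infinitely often, since otherwise $\sum\gamma_n=\infty$ would force $X_n\to+\infty$. Let $m$ be the last index not exceeding $n$ with $X_m\ge\beta$. Then $m\to\infty$ as $n\to\infty$. If $m<n$, then

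$$X_n\ge\beta+\gamma_mg_m+\sum_{t=m}^{n-1}r_t=\beta+o(1).\qquad∎$$

*Proof of Theorem 1(a).* Fix $0<\delta<(N-2)\Delta^*$. Apply Lemma 4 to (6), with $X_n=\log S_n$ and any $\beta<\log(\delta/(1+\delta))$. This gives $\liminf S_n\ge\delta/(1+\delta)$. Letting $\delta$ increase to $(N-2)\Delta^*$ along a sequence, we obtain $\liminf S_n\ge\kappa$.

The first bound follows because $\pi_n(\alpha)=\prod_k(1-q_n^k)\le e^{-S_n}$. The second follows from (4) and Lemma 2. ∎

*Proof of Theorem 1(b).* Write $q_n=(q_n^1,q_n^2)$. Substituting $\hat\xi_n=\Delta(u_n)+e_n$ in (3) gives

$$q_{n+1}=q_n+\gamma_n[h(q_n)+m_n+O(n^{-\rho})].$$

Here $m_n$ are uniformly bounded martingale differences, and $h^k(q_n)=\mathbf E\{\Delta(u_n)(1-2z_n^k)\mid\mathcal F_{n-1}\}$. Explicitly,

$$h^1(q_n)=\Delta_2(1-q_n^1)q_n^2-\Delta_1q_n^1(1-q_n^2)-\Delta_{12}q_n^1q_n^2,$$

$$h^1(q_n)+h^2(q_n)=-2\Delta_{12}q_n^1q_n^2.$$

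Let $F$ be either $1/S$ or $\theta:=q^1/S$, where $S$ is the sum of the two coordinates. The first and second derivatives of $F$ are $O(S^{-3})$. By Lemma 3, they are therefore $O(\log^3n)$ on the segment from $q_n$ to $q_{n+1}$. Taylor's formula gives

$$F(q_{n+1})=F(q_n)+\gamma_n\nabla F(q_n)\cdot h(q_n)+r_n.$$

Indeed, each martingale difference $\gamma_n\nabla F(q_n)\cdot m_n$ is bounded, by (5), and has conditional variance $O(n^{-2}\log^6n)$, so (M) applies. The remaining errors are $O(n^{-1-\rho}\log^3n)$.

Put $\lambda_n:=\theta_n(1-\theta_n)$. The two choices of $F$ give

$$1/S_{n+1}=1/S_n+2\Delta_{12}\gamma_n\lambda_n+r_n,\tag{8}$$

$$\theta_{n+1}=\theta_n+\gamma_n[\Delta_2-(\Delta_1+\Delta_2)\theta_n+O(S_n\lambda_n)]+r_n.\tag{9}$$

If $\sum\gamma_n\lambda_n<\infty$, the $O$-term in (9) can be absorbed into $r_n$. Otherwise (8) gives $S_n\to0$, and the $O$-term tends to zero. In either case, Lemma 4 applied to $\theta_n$ and to $-\theta_n$ shows that $\theta_n\to\Delta_2/(\Delta_1+\Delta_2)$.

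Summing (8), we obtain

$$\frac1{S_n}\sim\frac{2\Delta_1\Delta_2\Delta_{12}}{(\Delta_1+\Delta_2)^2}\,\gamma\log n.$$

Thus $\pi_n(\alpha)\to1$, and

$$\ell_n=S_n[\Delta_1\theta_n+\Delta_2(1-\theta_n)]+O(S_n^2)\sim\frac{\Delta_1+\Delta_2}{\gamma\Delta_{12}\log n}.$$

Lemma 2 completes the proof, since $\sum_{2\le t\le n}1/\log t\sim n/\log n$. ∎

*Proof of Theorem 1(c).* Drop the index $k$. Since $\hat\xi_n(1-2z_n)=b_n-(\Delta^*+e_n)z_n$, equation (3) reads

$$\frac{q_{n+1}}{q_n}=1-\gamma_n\Delta^*+\zeta_n,\qquad\zeta_n:=(1-\Delta^*)\frac{\gamma_n(z_n-q_n)}{q_n}-\frac{\gamma_ne_nz_n}{q_n}+\frac{\gamma_nb_n}{q_n}.$$

Consider the three terms of $\zeta_n$.

- The first is a martingale difference with second moment $O(n^{\gamma-2})$, by (5). Its series and its series of squares both converge.
- The second is absolutely summable, because $e_n=O(n^{-\rho})$ and $\mathbf E\sum\gamma_nn^{-\rho}z_n/q_n=\sum\gamma_nn^{-\rho}<\infty$.
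- The third is absolutely summable, by (5) and Lemma 2.

Hence $\sum\zeta_n$ and $\sum\zeta_n^2$ converge. Taking logarithms and summing shows that $\log q_n+\gamma\Delta^*\log n$ has a finite limit. So $q_n\sim Zn^{-\gamma\Delta^*}$ with $0<Z<\infty$. Since $\ell_n=\Delta^*q_n$, Lemma 2 gives

$$n^{\gamma\Delta^*}\Phi_n\to\frac{\Delta^*Z}{1-\gamma\Delta^*}.\qquad∎$$

**Corollary** *(on the stated theorem).* *Under (H1)–(H5), the NPI algorithm satisfies (C) almost surely in exactly two cases:*

- *$N=1$ and $\gamma(1+\Delta^*)\ge1/2$;*
- *$N=2$ and $\gamma\ge1/4$.*

*In every other case, (C) fails almost surely.*

*Proof.* Part (a) of Theorem 1 excludes $N\ge3$. By (b), the case $N=2$ is valid exactly when $1/2-2\gamma\le0$. By (c), the case $N=1$ is valid exactly when $1/2-\gamma\le\gamma\Delta^*$. ∎

In the second case the rate in (C) is vacuous, and only the convergence has content. NPI also state a corollary on the polynomial decay of their Lyapunov function $W_n=1/\pi_n(\alpha)-1$. Since $W_n\ge S_n/N$, Lemma 3 rules out any such decay for $N\ge2$.

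We now ask whether other inputs can achieve (C). The scheme remains (1), and performance is still measured by the loss $\Phi_n$ in (2). Let $\hat\alpha_n$ minimize the stored table $s_n$, with ties broken by a fixed rule. A natural choice is to penalize only the automata that disagree with this estimate:

$$\xi_n^k:=\chi(u_n^k\ne\hat\alpha_n^k).\tag{10}$$

Then (1) becomes $p_{n+1}^k=p_n^k+\gamma_n(\hat\alpha_n^k-p_n^k)$. This is the pursuit rule of Thathachar and Sastry (1986), applied to each bit.

**Theorem 2.** *Under (H1)–(H5), scheme (1) has the following properties with probability one.*

*(a) For arbitrary inputs in $[0,1]$, $\liminf n^\gamma\Phi_n>0$. Thus (C) fails whenever $\gamma<1/(2N+2)$.*

*(b) For $N\ge2$ and any common input in $[0,1]$, $\liminf(\log n)\Phi_n>0$.*

*(c) For every $N$, the inputs (10) give $1-\pi_n(\alpha)=O(n^{-\gamma})$ and $\Phi_n=O(n^{-\gamma})$. Thus (C) holds whenever $1/(2N+2)\le\gamma<1/N$.*

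*Proof.* By (4) and Lemma 2, $\Phi_n$ has the same order as $n^{-1}\sum_{t\le n}S_t$. The bound in (a) therefore follows from (5), and (b) follows from Lemma 3.

For (c), Lemma 1 gives $\hat\alpha_n=\alpha$ for large $n$. From then on $\xi_n^k=z_n^k$, so the bracket in (3) vanishes and $S_{n+1}=(1-\gamma_n)S_n$. Hence $S_n=O(n^{-\gamma})$.

The statements about (C) follow because $\gamma\ge1/2-N\gamma$ is equivalent to $\gamma\ge1/(2N+2)$. ∎

## 5. NUMERICAL EXAMPLE

Take $N=3$ and $f(x)=\min(x,1)$ on the grid $\{0,1,\dots,7\}$, with no noise. Let $\gamma=0.1$, $a=1$ and $p_1^k=1/2$. All assumptions hold, with $\alpha=000$ and $\Delta^*=1/2$. For the NPI algorithm, (C) predicts $\Phi_n=o(n^{-0.2+\varepsilon})$. Theorem 1(a), with $\kappa=1/3$, gives instead

$$\limsup_n\pi_n(\alpha)<0.717,\qquad\liminf_n\Phi_n>0.141.$$

The instability can be seen directly. Once all eight strings have been visited, $\hat\xi_n=\frac12\chi(u_n\ne\alpha)$, and (3) becomes

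$$q_{n+1}^k=(1-\gamma_n)q_n^k+\tfrac12\gamma_n\,\chi(u_n\ne\alpha).$$

If the three probabilities have a common value $q$, they remain equal, and their mean increment is

$$\gamma_n\left[\tfrac12\big(1-(1-q)^3\big)-q\right]=\tfrac12\gamma_n\,q\,(1-3q+q^2).$$

This is positive for $0<q<(3-\sqrt5)/2\approx0.382$. The function $W=(1-q)^{-3}-1$ is increasing and convex. By Jensen's inequality, the proposed Lyapunov function therefore increases in conditional mean at these states, however close they are to the optimum.

The simulations in NPI do not conflict with Theorem 1. Their repeated runs use a constant gain. In their single displayed run, the probabilities settle near step 31,300, while the gain is held constant until step 40,000. In both experiments the observed convergence occurs outside (H3).

## 6. CONCLUSIONS

Under (H1)–(H5), the NPI algorithm converges to the optimum only for teams of one or two automata, and its loss decays polynomially only for a single automaton. For $N\ge2$, no other common input in $[0,1]$ gives a polynomial rate. Pursuit inputs, computed from the table that the algorithm already stores, give convergence for every $N$ with loss of order $n^{-\gamma}$. This is the best order that scheme (1) allows with the gain (H3).

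## 7. REFERENCES

Hopkins, E. and M. Posch (2005). Attainability of boundary points under reinforcement learning. *Games and Economic Behavior* **53**, 110–125.

Howell, M. (2000). Genetic learning automata. Technical Report TT 2001, Loughborough University. (As cited by NPI.)

Lamberton, D. and G. Pagès (2008). How fast is the bandit? *Stochastic Analysis and Applications* **26**, 603–623. arXiv:math/0510351.

Lamberton, D., G. Pagès and P. Tarrès (2004). When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability* **14**, 1424–1454. arXiv:math/0407128.

Martin, R. and O. Tilak (2012). On ε-optimality of the pursuit learning algorithm. *Journal of Applied Probability* **49**(3), 795–805.

Najim, K., A. S. Poznyak and E. Ikonen (2002). Learning automata-based optimization in a binary coded search space. In: *15th Triennial IFAC World Congress*. Barcelona.

Najim, K., A. S. Poznyak and E. Ikonen (2004). Optimization based on a team of automata with binary outputs. *Automatica* **40**, 1349–1359.

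Thathachar, M. A. L. and P. S. Sastry (1986). Estimator algorithms for learning automata. In: *Platinum Jubilee Conference on Systems and Signal Processing*. Indian Institute of Science, Bangalore.

Thathachar, M. A. L. and P. S. Sastry (1987). Learning optimal discriminant functions through a cooperative game of automata. *IEEE Transactions on Systems, Man, and Cybernetics* **17**(1), 73–85.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press. Cambridge.
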